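# SpanLe: Near-Minimax Multi-task RL from Short Tasks in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent faces a stream of tasks and plays $K$ episodes of horizon $H$ in each. Every task is an unlabeled copy of one of $C$ unknown Markov decision processes (MDPs). If the MDPs were given, the minimax regret would be $\Theta(\sqrt{CK})$ per task. Existing ways of approaching this rate with unknown MDPs need a gap between the models, tasks long enough to be solved alone, or resources exponential in $C$. We present Span Learning (SpanLe), which needs none of these. Apart from an additive polynomial overhead, its regret is $\tilde O(\sqrt{CK}+CH^5)$ per task, with only logarithmic dependence on the numbers of states and actions. It runs in time polynomial in all parameters and uses no planning oracle. The guarantee allows adversarial task order and extends to infinite task families whose trajectory laws span a space of dimension $C$.

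## 1 Introduction

The goal of multi-task reinforcement learning (MTRL) is to make the cost of a new task depend on how much the tasks vary, and not on how large they are. Brunskill and Li (2013) formalized this with tasks drawn from $C$ unknown MDPs. Sun, Yin and Huang (2021) improved their guarantees by sharing transition templates. Three obstacles remain.

*(1) Short tasks.* These methods begin by exploring individual tasks in full. With $S$ states and $A$ actions, such a task must last more than $SA$ steps. Transfer is most needed when tasks are far shorter.

*(2) Separation.* Their bounds depend on gaps between models or templates, on a diameter, and on the probability of the rarest model.

*(3) Computation.* Latent MDP algorithms avoid gaps, but they pay exponentially in $C$ and search over history-dependent policies.

Consider a robot that makes a few short trips from random places in one of several large mazes and is then moved to another maze. Two tasks may have no visited location in common, so their empirical models cannot be compared. The mazes may also be arbitrarily similar.

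Our approach never decides which model a task came from. Under any policy, the probabilities of making the various transitions form a vector, and the vectors of all tasks lie in a subspace of dimension $C$. Two episodes per task suffice to estimate that subspace. The difficulty is that there are exponentially many policies, and most points of the subspace are not MDPs, so one cannot plan in them by dynamic programming. We compute the features of new policies by least squares, and we convert linear estimates into confidence intervals for an ordinary MDP.

**Summary of Contributions:** **(1)** SpanLe has per-task regret $\tilde O(\sqrt{CK}+CH^5)$. The leading term is optimal up to logarithms, even for an agent that knows the models. **(2)** To our knowledge, it is the first algorithm with running time polynomial in $C$ that removes the polynomial dependence on $S$ and $A$ from the per-task regret without separation or long tasks. **(3)** It handles adversarial task order and infinite families of low rank. A variant recovers the entire model of a task from $\tilde O(C/\epsilon^2+CH^5/\epsilon)$ episodes.

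## 2 Related Work

**Finite-Model MTRL.** FMRL (Brunskill and Li 2013) and FM-TempLe (Sun, Yin and Huang 2021) cluster long tasks under gap assumptions. Nguyen and Mehta (2023) allow adversarial order for separated models. Ye et al. (2023) obtain test-time regret of order $\sqrt{CK}$ when training tasks can be run as long as needed. Mutti and Tamar (2024) assume that the models have already been recovered.

**Latent MDPs.** A random task can be viewed as one long episode of a latent MDP. General latent MDPs require $\Omega((SA/C)^C)$ episodes (Kwon et al. 2021), and Kwon et al. (2024) give an upper bound that is also exponential in $C$. Better bounds are known under separation (Kausik, Tan and Tewari 2023; Chen et al. 2024). The usual benchmark in that literature is the Bayes-optimal policy, which is PSPACE-hard to compute (Steimle, Kaufman and Denton 2021). We aim for the minimax rate.

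**Comparison with Subspace Methods for Bandits.** The closest precursor of our method is Kwon et al. (2022). For latent bandits, they estimate the span of the reward vectors from pairs of observations and then use experimental design. Duong, Wang and Zhang (2024) learn a subspace across a sequence of linear bandits. In both settings the agent can choose any arm directly. In an MDP, reaching a state depends on the hidden model.

**Techniques We Build On.** Our feature oracle may refuse to answer, as in KWIK learning (Li, Littman and Walsh 2008). Its library grows much like the basis in multiplicity-automaton learning (Beimel et al. 2000). Building an absorbing model with relative accuracy $1/H$, layer by layer, follows Qiao et al. (2022) and Zhang et al. (2022). Allowing more variance for worse policies follows Agarwal et al. (2014), and using independent samples to save a factor $\sqrt C$ follows Auer (2002). We also use determinant potentials (Abbasi-Yadkori et al. 2011) and barycentric spanners (Awerbuch and Kleinberg 2004).

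## 3 Preliminaries and Notations

**Standard RL Notations.** An episode starts at a fixed state $s_1$ and produces $\tau=(s_1,a_1,\dots,s_H,a_H,s_{H+1})$. We call $x=(h,s,a)$ a *pair* and $z=(x,y)$ a *transition*, where $y$ is the next state. There are $Z=HS^2A$ transitions, and $P(z)$ is the probability of $y$ given $x$. Policies may depend on the history. A *Markov policy* always means a deterministic one.

The return is a known function $r(s_{H+1})\in[0,1]$. We write $V(\pi)$ for its mean under $\pi$, and $\mathrm{sub}(\pi)=\max_{\pi'}V(\pi')-V(\pi)$.

This covers unknown nonnegative random rewards with total at most 1. Round each reward down to a multiple of $1/(HK)$ and append the running total to the state. That multiplies $S$ by $HK+1$, changes per-task regret by at most 1, and does not increase the number of models. A random initial state costs one extra step. Tasks with different state or action sets are embedded in common sets, with unavailable actions mapped to an available one.

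**Multi-task Regret.** There is a fixed unknown family $\mathcal M$ of MDPs. For $t=1,\dots,T$, an adversary who sees the past chooses $M_t\in\mathcal M$. The agent, which sees task boundaries but not $M_t$, plays $K\ge2$ episodes with policies $\pi_{t,1},\dots,\pi_{t,K}$. Its regret in $M_t$ is
$$\mathrm{Reg}_t=\sum_{k=1}^K\mathrm{sub}(\pi_{t,k}).$$

We fix $\delta\in(0,1)$ and put $\iota=\ln(2CSAHKT/\delta)$. The notation $\tilde O$ hides powers of $\iota$, and $\mathrm{poly}$ denotes a universal polynomial in $C,S,A,H,K,\iota$. Running time counts arithmetic operations, square roots and symmetric eigendecompositions.

## 4 Learning with Spans

### 4.1 Flows: A Linear Abstraction of Dynamics

**Definition 1 (Rank).** Identify an MDP $M$ with its vector of trajectory weights $M(\tau)=\prod_hP(h,s_h,a_h,s_{h+1})$. The *rank* of $\mathcal M$ is the dimension of the span of these vectors.

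Our only assumption is that the agent knows an upper bound $C$ on the rank. Any $C$ MDPs satisfy it.

Some infinite families do too. Suppose that there are $n$ unknown kernels, that step rewards lie in $[0,1/H]$, and that the mean rewards lie in an unknown subspace of dimension $d$. After acting at step $h$, let the agent stop recording with probability $1/(H-h+1)$, while continuing to act as before. On stopping, it records a jump to an absorbing state worth 1 with probability $H$ times the reward, and worth 0 otherwise. The recorded MDP has the same policy values, and its trajectory weights are affine in the mean rewards. The rank is therefore at most $n(d+1)$.

**Definition 2 (Probe and Flow).** A *probe* $p=(\pi,\mathcal K)$ is a Markov policy together with a set of transitions. An episode is *alive* at step $h$ if its first $h-1$ transitions lie in $\mathcal K$. Let $d^p_M(h,s)$ be the probability under $\pi$ of being alive and in $s$ at step $h$. The *flow* of $p$ is
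$$f^p_M(h,s,a,y)=d^p_M(h,s)\,P(h,s,a,y),$$
defined for every action $a$.

Each flow is the probability of an event under a fixed policy, so it is linear in the vector $M(\cdot)$.

**Definition 3 (Feature Oracle).** Given a probe $p$, a *feature oracle* either refuses or returns vectors $\phi^p(z)\in\mathbb R^C$ of Euclidean norm at most 1. It is *$\zeta$-accurate for $M$* if a single $\theta$ with $\|\theta\|\le R$ satisfies $|\langle\phi^p(z),\theta\rangle-f^p_M(z)|\le\zeta$ for all answered $p$ and all $z$. The radius $R$ is fixed below.

### 4.2 Empirical Estimation of Flow Features

Set
$$m_0=1+\lceil CSH\log_2(33C^2S^2T^2)\rceil,\quad N=m_0Z,\quad R=2N,\quad \Delta=N^3\sqrt{2T\ln(4N^2T^2/\delta)}.$$
The agent keeps a *library* of probes $p_1,\dots,p_m$, with $m\le m_0$. The *signature* of $M$ is $\mu_M=(f^{p_i}_M(z))_{i,z}$, padded with zeros to lie in $[0,1]^N$. Let $\mathbf 1_{i,z}$ denote the coordinate vectors.

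**Sampling a signature.** Draw $(i,h,a)$ uniformly, follow the policy of $p_i$ for $h-1$ steps, and take action $a$. Put $X=mHA\cdot\mathbf 1_{i,(h,s_h,a,s_{h+1})}$ if the episode is alive for $p_i$ at step $h$, and $X=0$ otherwise. Then $\mathbb EX=\mu_M$.

Each task supplies two independent copies $X,X'$. The agent accumulates $(XX'^\top+X'X^\top)/2$ in a matrix $\hat\Sigma$ and sets $G=\hat\Sigma+2\Delta I$.

**Answering a new probe.** Given $p=(\pi,\mathcal K)$, we try to express its probability of reaching each $(h,s)$ as a linear combination of the library's probabilities of reaching $(h,s)$. The coefficients are $\lambda_{h,s}\in\mathbb R^m$, with $\lambda_{1,s}=(1,0,\dots,0)$ fixed. Fix an action $a_0$ and define
$$u(h,s,a,y)=\sum_i\lambda_{h,s}(i)\,\mathbf 1_{i,(h,s,a,y)},$$
$$v_{h,y}=\sum_{s:\,(h,s,\pi_h(s),y)\in\mathcal K}u(h,s,\pi_h(s),y)-\sum_{y'}u(h+1,y,a_0,y')\qquad(h<H).$$
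The vector $v_{h,y}$ measures inflow minus outflow at $y$. Consider the least-squares objective
$$F(\lambda)=\sum_{h,s}\|\lambda_{h,s}\|^2+\frac1{4N\Delta}\sum_{h<H,\;y}v_{h,y}^\top Gv_{h,y}.$$

The oracle refuses if $G\not\succeq0$ or $\min F>2HS$. Otherwise it takes the minimizer and returns
$$\phi^p(z)=B^\top u(z)/\sqrt{2HS},$$
where the columns of $B$ are $C$ leading orthonormal eigenvectors of $G$. All steps are fitted jointly, which keeps the required tolerances from growing exponentially with $H$.

### 4.3 SpanLe: Learning Across Tasks

**Algorithm 1: SpanLe.** Start with one arbitrary probe and $\hat\Sigma=0$. In each task:

1. Use two episodes to draw $X$ and $X'$.
2. Run Algorithm 2 with the oracle defined by the current library and $\hat\Sigma$.
3. If the oracle refuses a probe, finish the task arbitrarily, append that probe to the library if $m<m_0$, and reset $\hat\Sigma=0$. Otherwise add $(XX'^\top+X'X^\top)/2$ to $\hat\Sigma$.

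An *epoch* is a run of tasks up to and including the next refusal, or up to task $T$.

### 4.4 Adapt: Learning Within a Task

Within a task the agent maintains intervals $[L(z),U(z)]$. They are *valid* if each contains $P(z)$. It also maintains a set $\mathcal K$ of transitions on which $0<U\le(1+\alpha)L$, where $\alpha=1/(8H)$.

Let $d^\pi(x)$ be the probability that $\pi$ visits the pair $x$ while alive. Let $\underline d^\pi(x)$ be the same quantity computed with $L$ in place of $P$. Since $(1+\alpha)^H\le5/4$, valid intervals give
$$\underline d^\pi\le d^\pi\le\tfrac54\underline d^\pi.\tag{1}$$

Finally, the agent maintains an accuracy $\epsilon$ and costs $c(x)\in[0,1]$, with a zero-cost action at every $(h,s)$. The costs estimate the suboptimality of actions. To *execute* $\pi$ means to follow it while alive and take zero-cost actions afterwards. We denote the resulting policy by $\pi^\circ$.

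**Algorithm 2: Adapt.** Set $c=0$ and $\epsilon=1$. While $\epsilon>\sqrt{C/K}$, run the following *phase*.

1. Set $L=0$, $U=1$ and $\mathcal K=\emptyset$.
2. For $h=1,\dots,H$, call Refine on all step-$h$ transitions with tolerance $\epsilon/(10^5H^4)$. Then add to $\mathcal K$ those satisfying $0<U\le(1+\alpha)L$.
3. Call Refine on $\mathcal K$ with tolerance $(\epsilon/160)^2$.
4. Let $\hat P(x,\cdot)$ be $L(x,\cdot)$ restricted to $\mathcal K$ and normalized. Choose it arbitrarily if the restriction is empty.
5. Compute the optimal value functions $\hat V,\hat Q$ of $\hat P$. Set $c(h,s,a)=\hat V_h(s)-\hat Q_h(s,a)$ and halve $\epsilon$.

After the last phase, take zero-cost actions. Stop whenever the task ends.

Refine takes a set $\mathcal W$ of transitions and a tolerance $\gamma$. Its parameters are
$$J=\lceil\log_2(2HS/\gamma)\rceil,\qquad\eta=\gamma/(12000J),\qquad\nu=\eta/Z.$$
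For a Markov policy $\pi$, put $p=(\pi,\mathcal K)$. For $z=(x,y)\in\mathcal W$ with $x=(h,s,a)$, define a statistic of one execution, its feature, and a variance weight:
$$Y(z)=\mathbb I\{x\text{ is visited alive}\}\big(\mathbb I\{s_{h+1}=y\}-L(z)\big),$$
$$\psi^\pi(z)=\mathbb I\{\pi_h(s)=a\}\Big(\phi^p(z)-L(z)\sum_{y'}\phi^p(x,y')\Big),\qquad q^\pi(z)=\underline d^\pi(x)U(z)+\nu.$$
The *information* and the *price* of $\pi$ are
$$I_\pi=\sum_{z\in\mathcal W}\frac{\psi^\pi(z)\psi^\pi(z)^\top}{q^\pi(z)},\qquad b(\pi)=1+\frac1\epsilon\sum_x\underline d^\pi(x)c(x).$$
Below, sums over $y$ at a fixed $x$ range over $(x,y)\in\mathcal W$.

**Algorithm 3: Refine$(\mathcal W,\gamma)$.** Perform $J$ *rounds* of the following steps.

1. *Initialize.* Take an empty schedule, $\Lambda=R^{-2}I$, and no witnesses. Set $E(x)=1$ for pairs occurring in $\mathcal W$, and $E(x)=0$ for the others.
2. *Design.* By dynamic programming, find a Markov policy $\pi$ maximizing $\sum_x\underline d^\pi(x)E(x)-3\eta b(\pi)$. If the maximum is at most 0, go to step 3. Otherwise do the following and repeat step 2.
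   - While $\mathrm{tr}(\Lambda^{-1}I_\pi)>\eta b(\pi)$, append $\pi$ to the schedule and add $I_\pi$ to $\Lambda$.
   - Put $\ell(z)=\|\psi^\pi(z)\|^2_{\Lambda^{-1}}/q^\pi(z)+\nu$.
   - For each $x$ with $\sum_y\ell(x,y)<\underline d^\pi(x)E(x)$, make $\pi$ the *witness* of $x$. Store $e(x,y)=\ell(x,y)/\underline d^\pi(x)$ and set $E(x)=\sum_ye(x,y)$.
3. *Estimate.* Execute the schedule $\pi_1,\dots,\pi_n$, obtaining $Y_1,\dots,Y_n$, and compute
$$\hat\theta=\Lambda^{-1}\sum_{j\le n}\sum_{z\in\mathcal W}\psi^{\pi_j}(z)\,Y_j(z)/q^{\pi_j}(z).$$
Do this independently $k$ times, where $k$ is an odd integer of order $\iota$ with a sufficiently large constant.
4. *Update.* For each $z=(x,y)\in\mathcal W$ such that $x$ has a witness $\pi$, let $g$ be the median of the $k$ values $\langle\psi^\pi(z),\hat\theta\rangle/\underline d^\pi(x)$. Put $\beta=8\sqrt{U(z)e(z)}+8e(z)$. Intersect the interval of $z$ with
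$$\big[L(z)+\tfrac45(g-\beta),\;L(z)+g+\beta\big].$$

If an interval becomes empty, or a row of $L$ sums to more than 1, the agent finishes the task arbitrarily. Neither can happen while the intervals are valid.

## 5 Theoretical Analysis

**Theorem 4 (Regret of SpanLe).** *Let $\mathcal M$ have rank at most $C$. SpanLe takes $\mathrm{poly}$ time per task. Against any adversary, with probability at least $1-\delta$, all but $\mathrm{poly}\cdot\sqrt T$ tasks satisfy*
$$\mathrm{Reg}_t=O\big(\iota^4\sqrt{CK}+\iota^5CH^5\big).$$
*On the same event,*
$$\sum_{t=1}^T\mathrm{Reg}_t\le T\cdot\tilde O\big(\sqrt{CK}+CH^5\big)+\mathrm{poly}.$$

**Remark.** (1) The leading term is optimal up to logarithms. For $K\ge C\ge2$ there are $C$ Bernoulli bandits with $C$ arms such that every learner has expected regret $\Omega(\sqrt{CK})$ on a uniformly chosen one (Auer et al. 2002). Draw the tasks independently from these. Earlier tasks then provide only independent randomness, so the expected total regret is $\Omega(T\sqrt{CK})$, even with known models.

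(2) The term $CH^5$ is dominated once $K\ge CH^{10}$, a threshold free of $S$ and $A$. For every $K$ we have $\min\{K,CH^5\}\le H^{5/2}\sqrt{CK}$.

(3) Some overhead polynomial in $S$ and $A$ is necessary, since for $C=1$ the agent must still learn one unknown MDP.

**Proof Sketch.** Each refusal doubles a determinant defined by the true family, so there are few epochs. Within an epoch, a second determinant shows that the oracle is accurate for most tasks. Given an accurate oracle, a third determinant bounds the price of a schedule in terms of $C$ rather than $SA$. The design loop may examine many policies, but it needs few episodes. Each round halves a $\chi^2$-type measure of interval width, up to noise, and each phase halves the error in the costs. Appendix A gives the full proof.

**Comparison with a single-task learner.** Without transfer, the worst-case regret is $\Omega(\min\{\sqrt{SAK},K\})$ per task, already for contextual bandits. This is linear when $K\le SA$. Theorem 4 gives the optimal leading term even when $K$ is much smaller than $S$.

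**Theorem 5 (Sample Complexity of Recovering a Task).** *Let $\mathcal M$ have rank at most $C$, and let $\epsilon\in(0,1]$. Suppose $K\ge c_0\iota^4(C/\epsilon^2+CH^5/\epsilon)$ for a sufficiently large universal constant $c_0$. Replace Adapt by a single phase with accuracy $\epsilon$ and $c=0$. The algorithm takes $\mathrm{poly}$ time per task. With probability at least $1-\delta$, in all but $\mathrm{poly}\cdot\sqrt T$ tasks it outputs an MDP $\hat P$ whose trajectory law is within total variation distance $\epsilon$ of that of $M_t$, simultaneously for every policy.*

**Comparison with FMRL and FM-TempLe.** In the notation of Sun, Yin and Huang (2021), FM-TempLe's early tasks last on the order of $DSA/\omega^2$ steps, where $D$ is a diameter and $\omega$ a gap. Its later per-task cost is proportional to $DC^2/\omega^2$, which grows with $S$ when the underlying gaps vanish. FMRL similarly depends on a model gap. Theorems 4 and 5 involve no gap, diameter or minimum task probability. The settings are not identical: those works count mistakes along discounted trajectories, whereas we use episodes.

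## 6 Conclusion and Discussion

With polynomially many tasks and polynomial computation, an agent attains, up to logarithms, the leading-order minimax regret of an agent that knows the task family. It need not identify the models or explore any single task in full.

Three limitations remain. We do not know whether $CH^5$ can be removed. The polynomial overhead has high degree, so the result is theoretical and we report no experiments. Families with independent local variation, such as arbitrary arrangements of landforms in a maze, can have exponential rank and gain nothing from our bound.

## Appendix A: Proofs of Main Theorems

### A.1 Proof of Theorem 4

Lemmas 6–8 analyze the oracle. Lemmas 9–12 analyze one task.

At the start of a task, let $\Sigma$ be the sum of $\mu_M\mu_M^\top$ over the earlier tasks of its epoch. Signatures are linear in $M(\cdot)$, so $\Sigma$ has rank at most $C$.

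**Lemma 6.** *With probability at least $1-\delta/2$, at the start of every task,*
$$\Sigma+\Delta I\preceq G\preceq\Sigma+3\Delta I.\tag{2}$$

*Proof.* Given the past and $M_t$, the matrix $(XX'^\top+X'X^\top)/2$ has mean $\mu_{M_t}\mu_{M_t}^\top$ and entries in $[0,N^2]$. The epoch to which a task belongs is determined before the task starts.

Fix an epoch index, a time and a matrix entry. By Azuma's inequality, the centered sum over that epoch up to that time exceeds $\Delta/N$ in absolute value with probability at most
$$2\exp\big(-\Delta^2/(2TN^6)\big)=\delta/(2N^2T^2).$$
A union bound gives $\|\hat\Sigma-\Sigma\|_{\rm op}\le\Delta$ throughout. ∎

For a probe $p=(\pi,\mathcal K)$ and coefficients $\lambda$, put $\tilde d_M(h,s)=\sum_i\lambda_{h,s}(i)d^{p_i}_M(h,s)$. The definitions give
$$\langle u(h,s,a,y),\mu_M\rangle=\tilde d_M(h,s)P(h,s,a,y),\tag{3}$$
$$\langle v_{h,y},\mu_M\rangle=\sum_{s:\,(h,s,\pi_h(s),y)\in\mathcal K}\tilde d_M(h,s)P(h,s,\pi_h(s),y)-\tilde d_M(h+1,y).\tag{4}$$
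The right side of (4) vanishes if $\tilde d_M$ is replaced by $d^p_M$. Also $\tilde d_M(1,\cdot)=d^p_M(1,\cdot)$.

**Lemma 7.** *If (2) always holds, there are at most $m_0-1$ refusals.*

*Proof.* Let $C'\le C$ be the rank of $\mathcal M$. Choose a basis $M^1,\dots,M^{C'}\in\mathcal M$ whose absolute determinant is at least half the supremum over all such choices. By Cramer's rule, every $M\in\mathcal M$ has coefficients in $[-2,2]$ in this basis.

Let $\kappa=1/(4CS\sqrt T)$ and define
$$o^p_{h,s}=\big(d^p_{M^j}(h,s)\big)_{j\le C'},\qquad W_{h,s}=\kappa^2I+\sum_{i\le m}o^{p_i}_{h,s}(o^{p_i}_{h,s})^\top.$$
Suppose that $(o^p_{h,s})^\top W_{h,s}^{-1}o^p_{h,s}\le1$ for all $(h,s)$. We show that $p$ is answered.

For $h\ge2$, dropping the subscripts $(h,s)$, take $\lambda(i)=(o^{p_i})^\top W^{-1}o^p$. Then
$$o^p-\sum_i\lambda(i)o^{p_i}=\kappa^2W^{-1}o^p,\qquad\|\lambda\|^2+\kappa^2\|W^{-1}o^p\|^2=(o^p)^\top W^{-1}o^p\le1.$$
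Thus $\|\lambda\|\le1$ and the residual has norm at most $\kappa$. By linearity, $|\tilde d_M-d^p_M|\le2C\kappa$ pointwise for every $M\in\mathcal M$.

Equation (4) now gives $|\langle v_{h,y},\mu_M\rangle|\le4CS\kappa=T^{-1/2}$, so $v_{h,y}^\top\Sigma v_{h,y}\le1$. The entries of $v_{h,y}$ lie in $[-1,1]$. Hence (2) gives $v_{h,y}^\top Gv_{h,y}\le1+3N\Delta\le4N\Delta$, and $F(\lambda)\le2HS$.

It follows that appending a refused probe at least doubles some $\det W_{h,s}$ and decreases none. With at most $T+1$ probes,
$$1\le\det(\kappa^{-2}W_{h,s})\le\big(1+(T+1)/\kappa^2\big)^C\le(33C^2S^2T^2)^C.$$
So at most $m_0-1$ doublings are possible. A refusal with a full library would permit one more, so it cannot occur. ∎

**Lemma 8.** *Suppose that (2) always holds, and let $\zeta\in(0,1]$. In each epoch, the oracle is $\zeta$-accurate for the current MDP in all but $72CN^4\Delta\ln(1+TN)/\zeta^2$ tasks.*

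*Proof.* Put $\xi=\zeta^2/(36N^4)$. Call a task with signature $\mu$ *familiar* if $\mu^\top(\Sigma+\Delta I)^{-1}\mu\le\xi/\Delta$. For any other task, adding $\mu\mu^\top$ to $\Sigma$ multiplies $\det(I+\Sigma/\Delta)$ by more than $1+\xi/\Delta$. This determinant is nondecreasing within the epoch and at most $(1+TN)^C$. So at most $2C\Delta\ln(1+TN)/\xi$ tasks are unfamiliar.

For a familiar task, Cauchy–Schwarz and (2) give
$$\langle v,\mu\rangle^2\le(\xi/\Delta)\,v^\top Gv\quad\text{for all }v.\tag{5}$$
Let $p$ be answered. Then $v_{h,y}^\top Gv_{h,y}\le8HSN\Delta$. Since $HS\le N$, this gives $|\langle v_{h,y},\mu\rangle|\le3N\sqrt\xi$.

The propagation in (4) is substochastic, so it does not increase $\ell_1$ errors. Summing the defects over states and steps gives
$$\|\tilde d_M(h,\cdot)-d^p_M(h,\cdot)\|_1\le3N^2\sqrt\xi.$$
By (3), $|\langle u(z),\mu\rangle-f^p_M(z)|\le3N^2\sqrt\xi$.

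By (2), all eigenvalues of $G$ after the $C$-th are at most $3\Delta$. Applying (5) to unit vectors orthogonal to the columns of $B$ gives $\|\mu-BB^\top\mu\|\le\sqrt{3\xi}$. Moreover $\|u(z)\|\le\sqrt{2HS}$.

Take $\theta=\sqrt{2HS}\,B^\top\mu$. Then $\|\theta\|\le R$, and
$$|\langle\phi^p(z),\theta\rangle-f^p_M(z)|\le3N^2\sqrt\xi+\sqrt{6HS\xi}\le\zeta.\qquad∎$$

We now fix a task. For the analysis, let it continue until all phases finish or a refusal occurs. Ending earlier can only reduce regret. For any policy put
$$c(\pi)=\mathbb E^\pi_P\sum_hc(h,s_h,a_h),\qquad\bar c(\pi)=\epsilon+c(\pi).$$
Every call to Refine has $\gamma\le\epsilon$ and $1/\gamma\le\mathrm{poly}$. In particular $J$, $\ln(1/\nu)$ and $\ln R$ are $O(\iota)$.

**Lemma 9.** *In every round, the design step makes at most $1+Z/\eta$ passes and produces a schedule of length $n=O(C\iota/\eta)$. It ends with*
$$\sum_x\underline d^\pi(x)E(x)\le3\eta b(\pi)\quad\text{for every Markov policy }\pi.\tag{6}$$
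*If the intervals are valid and $c(\pi)\le3$ for all policies, then $\sum_{j\le n}\bar c(\pi_j^\circ)=O(C\iota\epsilon/\eta)$.*

*Proof.* A pass that does not stop begins with $\sum_x\underline d^\pi(x)E(x)>3\eta b(\pi)$. It ends with
$$\sum_x\underline d^\pi(x)E(x)\le\sum_z\ell(z)\le\mathrm{tr}(\Lambda^{-1}I_\pi)+Z\nu\le2\eta b(\pi).$$
No $E(x)$ increases, and $\underline d^\pi\le1\le b(\pi)$. So $\sum_xE(x)$ drops by more than $\eta$, which bounds the number of passes. Inequality (6) is the stopping rule.

Appending $\pi$ multiplies $\det\Lambda$ by at least $1+\mathrm{tr}(\Lambda^{-1}I_\pi)>1+\eta b(\pi)$. Since $\|\psi^\pi(z)\|\le2S$,
$$\sum_{j\le n}\ln\big(1+\eta b(\pi_j)\big)\le C\ln\big(1+4nR^2S^2Z/\nu\big).$$
As $b\ge1$, this forces $n=O(C\iota/\eta)$, and the right side is then $O(C\iota)$.

Under the additional hypotheses, $c(\pi^\circ)=\sum_xd^\pi(x)c(x)\le3$. So $b\le4/\epsilon$ and $\eta b\le1$. Using $\ln(1+t)\ge t/2$ on $[0,1]$, we obtain $\sum_jb(\pi_j)=O(C\iota/\eta)$. Finally, (1) gives $\bar c(\pi^\circ)\le\frac54\epsilon b(\pi)$. ∎

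By Lemma 9 there are deterministic bounds $n\le n_{\max}$ and $\nu\ge\nu_{\min}$, with $1\le n_{\max}\le\mathrm{poly}$ and $1/\nu_{\min}\le\mathrm{poly}$. From now on fix
$$\zeta=\frac{\nu_{\min}}{2S\sqrt{n_{\max}Z}}.$$
This number is used only in the analysis.

Write $w=U-L$ and define, with $0/0=0$,
$$\Phi(x)=\sum_{y:\,(x,y)\in\mathcal W}\frac{w(x,y)^2}{P(x,y)+w(x,y)}.$$

**Lemma 10.** *Suppose that the oracle is $\zeta$-accurate for the task. With probability at least $1-\delta/(2T)$, the intervals stay valid throughout the task, and in every round each pair with a witness satisfies*
$$\Phi_{\rm new}(x)\le\tfrac12\Phi_{\rm old}(x)+1568E(x).\tag{7}$$

*Proof.* Condition on the past at the start of a round with valid intervals. The schedule and witnesses are then fixed.

*Moments of $Y$.* Under $\pi$,
$$\mathbb EY(z)=d^\pi(x)\big(P(z)-L(z)\big),\qquad|\mathbb EY(z)-\langle\psi^\pi(z),\theta\rangle|\le2S\zeta.$$
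We claim that for every $t\in\mathbb R^{\mathcal W}$, extended by zero to other transitions,
$$\mathbb E\Big(\sum_zt(z)Y(z)\Big)^2\le4Q\le5\sum_zq^\pi(z)t(z)^2,\qquad\text{where }Q=\sum_{z=(x,y)}d^\pi(x)P(z)t(z)^2.\tag{8}$$
The second inequality follows from (1). For the first there are two cases.

If $\mathcal W$ is a single step, at most one pair contributes. Given that pair, the second moment is at most $2\sum_yPt^2+2(\sum_yLt)^2\le4\sum_yPt^2$.

If $\mathcal W=\mathcal K$, write $\mathbb I\{s_{h+1}=y\}-L=(\mathbb I\{s_{h+1}=y\}-P)+(P-L)$. The first part gives martingale differences in $h$, whose sum has second moment at most $Q$. On $\mathcal K$ we have $0\le P-L\le\alpha P$. By Cauchy–Schwarz, the second part has second moment at most $H\alpha^2Q\le Q$. This proves (8).

*Error of the estimator.* Fix $\psi\in\mathbb R^C$. Apply (8) to each episode, with $t(z)=\psi^\top\Lambda^{-1}\psi^{\pi_j}(z)/q^{\pi_j}(z)$. The episodes are independent, so
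$$\mathrm{Var}\langle\psi,\hat\theta\rangle\le5\,\psi^\top\Lambda^{-1}\Big(\sum_jI_{\pi_j}\Big)\Lambda^{-1}\psi\le5\|\psi\|^2_{\Lambda^{-1}}.$$
The bias from regularization is $R^{-2}|\psi^\top\Lambda^{-1}\theta|\le\|\psi\|_{\Lambda^{-1}}$. By Cauchy–Schwarz, the bias from feature errors is at most $2S\zeta\sqrt{nZ/\nu}\,\|\psi\|_{\Lambda^{-1}}\le\|\psi\|_{\Lambda^{-1}}$.

Chebyshev's inequality gives $|\langle\psi,\hat\theta-\theta\rangle|\le7\|\psi\|_{\Lambda^{-1}}$ with probability at least $4/5$. The median of $k$ copies therefore satisfies this bound with probability $1-e^{-\Omega(k)}$. A task uses $O(HZ\iota^2)$ medians, so our choice of $k$ makes the total failure probability at most $\delta/(2T)$. Assume that no failure occurs.

*Validity.* Let $\pi$ be the witness of $x$. Let $\ell=\underline d^\pi(x)e(z)$ be the value computed when it was assigned, and write $q=q^\pi(z)$. Since $\Lambda$ has only increased, $\|\psi^\pi(z)\|_{\Lambda^{-1}}\le\sqrt{q\ell}$. Since $q,\ell\ge\nu$,
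$$2S\zeta\le\nu\le\sqrt{q\ell}\le\underline d^\pi(x)\big(\sqrt{Ue}+e\big).$$
Hence
$$|g-\varrho(P-L)|\le\beta,\qquad\text{where }\varrho=d^\pi(x)/\underline d^\pi(x)\in[1,\tfrac54].$$
Because $P-L\ge0$, this gives $\frac45(g-\beta)\le P-L\le g+\beta$. The new interval is valid.

*Contraction.* The new width is at most $g/5+9\beta/5\le w/4+2\beta$. Using $U\le P+w$ and $16\sqrt{we}\le w/4+256e$,
$$w_{\rm new}\le\tfrac12w+\tfrac12\big(32\sqrt{Pe}+544e\big).$$
The function $\varphi(w)=w^2/(P+w)$ is increasing and convex, and
$$\varphi\big(32\sqrt{Pe}+544e\big)\le2\cdot32^2e+2\cdot544e=3136e.$$
Thus $\varphi(w_{\rm new})\le\varphi(w)/2+1568e$. Summing over $y$ gives (7). ∎

The next two lemmas hold on the event of Lemma 10. Their bounds on the episodes played also hold if a refusal interrupts the procedure.

**Lemma 11.** *Suppose $c(\pi)\le3$ for all policies. The sum of $\bar c$ over the episodes of Refine$(\mathcal W,\gamma)$ is $O(C\iota^4\epsilon/\gamma)$. On completion, every policy $\pi$ satisfies*
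$$\sum_xd^\pi(x)\min\{1,\Phi(x)\}\le\gamma\,\bar c(\pi)/\epsilon.\tag{9}$$

*Proof.* The first claim is Lemma 9 multiplied by $Jk$.

Let $E_j$ be the final value of $E$ in round $j$. Initially $\Phi\le S$. If $x$ has a witness in every round, we iterate (7). Otherwise either $x$ does not occur in $\mathcal W$, or some $E_j(x)=1$. In all cases,
$$\min\{1,\Phi(x)\}\le S2^{-J}+1568\sum_{j\le J}E_j(x).$$

The set $\mathcal K$, and hence $d^\pi$, is fixed during the call. For a Markov policy, (1), (6) and $\sum_xd^\pi(x)\le H$ give
$$\sum_xd^\pi(x)\min\{1,\Phi(x)\}\le\big(HS2^{-J}+5880J\eta\big)\Big(1+\frac1\epsilon\sum_xd^\pi(x)c(x)\Big).$$
The first factor is at most $\gamma$.

The difference of the two sides is a constant plus an expected additive reward in the MDP that stops on leaving $\mathcal K$. A Markov policy maximizes such a reward, so the inequality holds for all policies. Finally, $\sum_xd^\pi(x)c(x)\le c(\pi)$. ∎

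Call the costs *$\epsilon$-faithful* if every policy satisfies
$$\mathrm{sub}(\pi)\le2c(\pi)+\epsilon\qquad\text{and}\qquad c(\pi)\le2\,\mathrm{sub}(\pi)+\epsilon.$$
For $\epsilon\le1$, faithful costs satisfy $c(\pi)\le3$.

**Lemma 12.** *Suppose that a phase starts with $c(\pi)\le3$ for all policies. Let $\bar c$ refer to the costs and accuracy at its start. Then:*

*(a) The sum of $\bar c$ over its episodes is $O\big(\iota^4(CH^5+C/\epsilon)\big)$.*

*(b) For every policy $\pi$, the trajectory laws of $P$ and $\hat P$ are within total variation distance $\bar c(\pi)/40$.*

*(c) If $c$ is $\epsilon$-faithful, the new costs $c'$ are $\epsilon/2$-faithful.*

*Proof.* Part (a) follows by summing Lemma 11 over the $H+1$ calls.

(b) Consider a transition with $P>0$ that is left out of $\mathcal K$ in step 2. At that moment $w>\alpha L\ge\alpha(P-w)$. So $w\ge\alpha P/2$ and $w^2/(P+w)\ge\alpha^2P/8$. The probability of leaving $\mathcal K$ from $x$ is therefore at most $512H^2\min\{1,\Phi(x)\}$, with $\Phi$ taken from that call.

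At step $h$, $d^\pi$ depends only on the earlier steps of $\mathcal K$. Summing (9) over the $H$ calls gives
$$\Pr\nolimits^\pi_P[\text{leave }\mathcal K]\le\frac{512H^3}{10^5H^4}\,\bar c(\pi)\le\frac{\bar c(\pi)}{160H}.\tag{10}$$

Now take the intervals after step 3. Let $\sigma(x)$ and $\sigma_L(x)$ be the sums of $P(x,\cdot)$ and $L(x,\cdot)$ over $\mathcal K$. Define two MDPs with an extra absorbing state $\dagger$. Both move from $x$ to $\dagger$ with probability $1-\sigma(x)$. On $\mathcal K$ they have
$$P^\dagger=P,\qquad\hat P^\dagger=\sigma\hat P=\sigma L/\sigma_L.$$
They can be coupled to agree with $P$ and $\hat P$, respectively, until absorption.

Their one-step likelihood ratios lie in $[(1+\alpha)^{-1},1+\alpha]$. Consequently,
$$\text{the trajectory likelihood ratios of }P^\dagger\text{ and }\hat P^\dagger\text{ lie in }[\tfrac45,\tfrac54].\tag{11}$$

At a pair with $\sigma=0$ the two kernels agree. At any other pair, $\ln t\le t-1$ and $\sigma\ln(\sigma/\sigma_L)\ge\sigma-\sigma_L$ give
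$$\mathrm{KL}\big(P^\dagger(x,\cdot)\,\|\,\hat P^\dagger(x,\cdot)\big)=\sum_yP\ln\frac PL-\sigma\ln\frac\sigma{\sigma_L}\le\sum_y\frac{(P-L)^2}L\le2\Phi(x).$$
The last step uses $P+w\le2L$ on $\mathcal K$. Also $\Phi(x)\le\sum_yw\le\alpha<1$.

By the chain rule and (9), the divergence between the trajectory laws is at most $2\epsilon\,\bar c(\pi)/160^2$. By Pinsker's inequality and $\epsilon\le\bar c(\pi)$, their total variation distance is at most $\bar c(\pi)/160$. Adding the two absorption probabilities, bounded by (10) and (11), gives
$$\big(1+1+\tfrac54\big)\frac{\bar c(\pi)}{160}\le\frac{\bar c(\pi)}{40}.$$

(c) Faithfulness gives $\bar c(\pi)\le2(\mathrm{sub}(\pi)+\epsilon)$. By (b), the values of $\pi$ in $P$ and $\hat P$ differ by at most $(\mathrm{sub}(\pi)+\epsilon)/20$. Maximizing over $\pi$ shows that the optimal values differ by at most $\epsilon/20$. Writing $\widehat{\mathrm{sub}}$ for suboptimality in $\hat P$, we get
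$$|\widehat{\mathrm{sub}}(\pi)-\mathrm{sub}(\pi)|\le\mathrm{sub}(\pi)/20+\epsilon/10.\tag{12}$$

Telescoping the Bellman equation gives $\widehat{\mathrm{sub}}(\pi)=\mathbb E^\pi_{\hat P}\sum_hc'(h,s_h,a_h)$. Give $\dagger$ zero cost. Passing from an MDP to its absorbing version lowers the expected total cost by an amount between 0 and $H$ times the absorption probability. Hence (10) and (11) give
$$c'(\pi)\le\tfrac54\,\widehat{\mathrm{sub}}(\pi)+\frac{\bar c(\pi)}{160},\qquad\widehat{\mathrm{sub}}(\pi)\le\tfrac54\Big(c'(\pi)+\frac{\bar c(\pi)}{160}\Big).$$
Substituting (12) and $\bar c(\pi)/160\le(\mathrm{sub}(\pi)+\epsilon)/80$ yields
$$c'(\pi)\le1.4\,\mathrm{sub}(\pi)+0.2\epsilon,\qquad\mathrm{sub}(\pi)\le1.4\,c'(\pi)+0.2\epsilon.\qquad∎$$

*Proof of Theorem 4.* By Lemma 9, every task uses polynomially many dynamic programs, least-squares problems and matrix operations, each of polynomial size. This holds whether or not the oracle is accurate.

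Accuracy of the oracle for $M_t$ is determined before the episodes of task $t$. We may therefore apply Lemma 10 conditionally and take a union bound. With probability at least $1-\delta$, (2) always holds, and the event of Lemma 10 holds in every task with a $\zeta$-accurate oracle.

By Lemmas 7 and 8, the number of tasks with a refusal or an inaccurate oracle is at most
$$m_0\big(1+72CN^4\Delta\ln(1+TN)/\zeta^2\big)\le\mathrm{poly}\cdot\sqrt T.\tag{13}$$

Consider any other task. The initial costs $c=0$ are 1-faithful. By Lemma 12(c) and induction, the costs are always $\epsilon$-faithful for the current $\epsilon$. Each episode in a phase therefore has suboptimality at most $2\bar c$.

There are $O(\iota)$ phases, and their values of $1/\epsilon$ sum to at most $2\sqrt{K/C}$. By Lemma 12(a), they contribute regret $O(\iota^4\sqrt{CK}+\iota^5CH^5)$. The final zero-cost policy has suboptimality at most $\sqrt{C/K}$ and contributes at most $\sqrt{CK}$. The two sampling episodes contribute at most 2. This proves the per-task bound.

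Each task counted in (13) has regret at most $K$. Since $K\,\mathrm{poly}\sqrt T\le T+(K\,\mathrm{poly})^2$, the bound on total regret follows. ∎

### A.2 Proof of Theorem 5

Lemmas 6–8 do not depend on which probes are requested. The hypothesis on $K$ gives $1/\epsilon\le\sqrt K$, so Lemmas 9–12, the count (13) and the running-time bound apply as before.

With $c=0$, every policy has $\bar c(\pi)=\epsilon$. In a task with an accurate oracle, Lemma 12(a) therefore bounds the number of episodes in the phase by $O\big(\iota^4(CH^5/\epsilon+C/\epsilon^2)\big)$. For sufficiently large $c_0$ this is at most $K-2$, so the phase finishes unless a probe is refused. In every task not counted in (13), Lemma 12(b) then gives total variation distance at most $\epsilon/40$ for every policy. ∎
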